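# Cross-Validated Least Squares Can Double a Fixed Number of Gaussian Change-Points, but No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation selects the number of change-points without a penalty constant, and its overestimation is commonly regarded as slight. The available guarantees, however, require strong changes or an unverifiable ordering of prediction errors. We study the worst case with no condition on jump sizes or spacings. The setting is least squares segmentation of a univariate sequence with iid Gaussian noise, split into two halves of length $n$ with a common mean. For fixed $K$, uniformly over signals with at most $K$ change-points, cross-validation selects at most $2K$ with probability tending to one. The value $2K$ is attained with non-vanishing probability when the candidates are the penalized fits, and $2K-1$ is attained when all sizes are candidates. For every fixed $K\ge4$ we give signals on which the lower confidence bound of Chen, Jia, Wang and Zou, run with a fixed largest candidate of at least $2K$, equals $2K-3$ with probability tending to one. Its coverage therefore tends to zero. When $K\to\infty$ and $K=o(n)$, we prove the uniform bound $(3+o(1))K$.

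## 1 Introduction

A segmentation method must decide how many changes to report. The classical answer is a penalty or threshold calibrated to the noise (Yao 1988; Killick, Fearnhead and Eckley 2012). Zou, Wang and Li (2020) replaced this calibration by cross-validation (CV), fitting on the odd-indexed observations and scoring on the even-indexed ones.

In linear regression, CV with a fixed splitting ratio overfits with non-vanishing probability (Shao 1993). For change-points it can be consistent. Zou et al. proved this under conditions on the signal and the algorithm. Pein and Shah (2025) proved it for least squares with a modified criterion. Their theorem needs the smallest squared jump, times the smallest spacing, to dominate a squared logarithm, and it allows $o((\log\log n)^2)$ candidates. They also showed that a very large jump placed differently in the two halves can cause overestimation.

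Chen, Jia, Wang and Zou (2024) asked what can be said when consistency is out of reach. They sought a statistic $U$ with $\mathbb P(\widehat K_{\rm CV}-K>U)\le\alpha$. Building on Lei (2020), they took $U=\widehat K_{\rm CV}-\widehat K_{\min}$, where $\widehat K_{\min}$ is the first size that no larger size significantly outperforms. Their guarantee assumes that, almost surely, the fit with $K$ change-points predicts at least as well as every larger fit. This leaves open how far CV can overestimate, and whether their bound holds without that assumption.

Other methods do control overestimation without signal conditions. Examples are multiscale tests (Frick, Munk and Sieling 2014), multiscale penalties (Verzelen et al. 2023) and conformal bounds (Hore and Ramdas 2026). All are calibrated for that purpose, and none describes the CV choice. For the lasso, Chetverikov, Liao and Chernozhukov (2021) bound the size of the cross-validated model.

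We answer both questions for least squares under Gaussian noise. It is known that one spurious change-point gains only order $\log\log n$ in fit, whereas two gain order $\log n$ by enclosing a short *spike* of noise (see Gao, Han and Zhang 2020). Our starting observation is that a spike near a small true jump also fits that jump, because the levels on its two sides may differ. Such a spike costs one extra change-point instead of two. Least squares may therefore attach a spike to every small jump before it finds a narrow true feature, and CV has to accept the spikes to obtain the feature. Table 1 shows an example.

| Size $s$ of the fit | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| True change-points found | 0 | 1 | 1 | 2 | 2 | 4 | 4 | 4 | 4 |
| Spikes | 0 | 0 | 1 | 1 | 2 | 1 | 2 | 2 | 3 |
| Squared error $/(\sigma^2\log n)$ | 6.5 | 4.75 | 6.75 | 5 | 7 | **2** | 4 | 4 | 6 |

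*Table 1: Limiting values for signal (B) of Section 3 with $K=4$, derived in Appendix F.*

Our contributions, all for the model of Section 2.1, are as follows.

- **A bound for all signals.** For fixed $K$, CV selects at most $2K$ change-points with probability tending to one, uniformly in the signal and for any number of candidates.
- **Sharpness.** On the path of penalized fits, $2K$ is attained. On the path of all sizes, $2K-1$ is attained.
- **Failure of prediction-based confidence bounds.** The procedure of Chen et al. can report $U=0$ while the true overestimation is $K-3$, with probability tending to one.
- **Many change-points.** If $K\to\infty$ and $K=o(n)$, the selected number is at most $(3+o(1))K$, again uniformly.

**Notation.** Put $L=\log n$ and $\omega=\log L$. Intervals are sets of integers. A vector $f\in\mathbb R^n$ has a change-point, or jump, at $t$ if $f_t\ne f_{t+1}$. Let $\Theta_s$ be the set of vectors with at most $s$ change-points. A set $T\subset\{1,\dots,n-1\}$ cuts $(0,n]$ into *segments*, and $P_T$ is the projection that averages over each segment.

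## 2 Methodology

### 2.1 The problem

We observe
$$
Y=\mu+\sigma\varepsilon,\qquad Y'=\mu+\sigma\varepsilon',\qquad \mu\in\Theta_K,
$$
where $\varepsilon,\varepsilon'$ are independent $N(0,I_n)$ vectors and $\sigma>0$ is unknown. These are the odd and even halves of a sequence of length $2n$. The common mean is also assumed in the proofs of Chen et al., and Remark 1 relaxes it.

**Problem** (Worst-case overestimation). Find the smallest number that the CV estimate exceeds with vanishing probability, uniformly over $\mu\in\Theta_K$.

### 2.2 Selection procedures

Let $T_s$ minimize $\|Y-P_TY\|^2$ over $|T|=s$. It is almost surely unique. Put
$$
\widehat\mu_s=P_{T_s}Y,\qquad h_s=\widehat\mu_s-\mu,\qquad R_s=\|h_s\|^2,\qquad {\rm CV}(s)=\|Y'-\widehat\mu_s\|^2 .
$$
Fix any largest candidate $p_n\le n-1$. We consider three estimates.

- $\widehat K_{\rm full}$ minimizes ${\rm CV}(s)$ over $0\le s\le p_n$.
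- $\widehat K_{\rm pen}$ minimizes ${\rm CV}(s)$ over those $s\le p_n$ that lie on the *penalized path*. These are the sizes that minimize $\|Y-\widehat\mu_s\|^2+\lambda s$ over $0\le s<n$ for some $\lambda>0$. This is CV applied to the penalty of PELT (Killick et al. 2012).
- $\widehat K_{\rm sym}$ minimizes, over $0\le s\le p_n$, the sum of ${\rm CV}(s)$ and its counterpart with $Y$ and $Y'$ exchanged. This is the criterion of Zou et al.

We write $\widehat K_{\rm CV}$ for any of the three.

### 2.3 Testing procedure

We recall the sample-splitting bound of Chen et al. For $r<s\le p_n$ let
$$
\delta_i=(Y_i'-\widehat\mu_{r,i})^2-(Y_i'-\widehat\mu_{s,i})^2,
$$
with average $\bar\delta$, and define
$$
\mathcal D_r=\max_{r<s\le p_n}\frac{\sum_i\delta_i}{\{\sum_i(\delta_i-\bar\delta)^2\}^{1/2}}.
$$
Replace each numerator by $\sum_i(\delta_i-\bar\delta)g_i$, with iid standard normal $g_i$. Let $c_{r,\alpha}$ be the upper $\alpha$ quantile of the resulting maximum, given the data. This is their bootstrap critical value with infinitely many draws. Then $\widehat K_{\min}$ is the first $r$ with $\mathcal D_r\le c_{r,\alpha}$, or $p_n$ if there is none.

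## 3 Theoretical analysis

All procedures are scale invariant, so we take $\sigma=1$.

**Theorem 1.** *For every fixed $K\ge0$ and every sequence $p_n$,*
$$
\sup_{\mu\in\Theta_K}\mathbb P(\widehat K_{\rm CV}>2K)\to0 .
$$

**Remark 1.** For $K\ge1$, the theorem also holds when the two halves have means in $\Theta_K$ at Euclidean distance $o(\sqrt L)$; see Appendix E. This covers odd–even splitting with arbitrary change-point positions and jumps of size $o(\sqrt{\log n})$.

To show sharpness, put $x_k=\lfloor nL^{-8k}\rfloor$ and $y=\lfloor n/2\rfloor$. Let $\psi_k$, $k\ge1$, be the indicator of $(0,x_k]$, and let $\psi_0$ be the indicator of $(y,y+\lceil L^2\rceil]$, each scaled to unit norm. The following signals have exactly $K$ change-points:
$$
\text{(A)}\quad \mu=\sqrt{2L}\sum_{k=1}^K\psi_k,\qquad\qquad
\text{(B)}\quad \mu=\sqrt{3L}\,\psi_0+\sqrt{bL}\sum_{k=1}^{K-2}\psi_k ,
$$
where $b=2-1/(2K-4)$.

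**Theorem 2.** *Fix $K$ and let $p_n\ge2K$.*

*(i) For $K\ge1$ and signal (A),*
$$
\liminf_n\mathbb P(\widehat K_{\rm pen}=2K)>0,\qquad \liminf_n\mathbb P(\widehat K_{\rm full}=2K-1)>0 .
$$

*(ii) For $K\ge3$ and signal (B),*
$$
\mathbb P\big(\widehat K_{\rm pen}=2K-2,\ \ \widehat K_{\rm full}=\widehat K_{\rm sym}=2K-3\big)\to1 .
$$

**Corollary 1.** *For every fixed $K$, the coverage of the lower bound $\lceil\widehat K_{\rm CV}/2\rceil\le K$ tends to one uniformly over $\Theta_K$. If $p_n\to\infty$, every nondecreasing $\varphi$ for which $\varphi(\widehat K_{\rm pen})$ has this property satisfies $\varphi(k)\le\lceil k/2\rceil$.*

The first claim restates Theorem 1. For the second, Theorems 1 and 2(i) force $\varphi(2K)\le K$ for all $K\ge0$. Thus $U=\lfloor\widehat K_{\rm CV}/2\rfloor$ solves the problem of Chen et al. at every level. The next result shows that their choice of $U$ does not, once signal conditions are dropped.

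**Theorem 3.** *Fix $K\ge4$ and $\alpha\in(0,1/2)$. Let $p_n\ge2K$ and $\log p_n=o(\sqrt{\log n})$. For signal (B),*
$$
\mathbb P(\widehat K_{\min}=\widehat K_{\rm full}=2K-3)\to1 .
$$
*In particular, $\mathbb P(\widehat K_{\rm full}-K>U)\to1$ for $U=\widehat K_{\rm full}-\widehat K_{\min}$.*

**Remark 2.** This does not contradict Theorem 1 of Chen et al. Their condition says that $R_K\le R_s$ for all $s>K$, and it fails for signal (B). The rejections are correct as statements about prediction, since the fit of size $2K-3$ does predict best. What fails is the inference from prediction to the number of changes.

**Theorem 4.** *Let $K_n\to\infty$ and $K_n=o(n)$. For every $\eta>0$ and every sequence $p_n$,*
$$
\sup_{\mu\in\Theta_{K_n}}\mathbb P\{\widehat K_{\rm CV}>(3+\eta)K_n\}\to0 .
$$

## 4 Discussion

For Gaussian least squares segmentation with fixed $K$, the worst-case overestimation of CV is a factor of two. Testing differences of prediction errors does not remove it. Halving the estimate gives an asymptotically valid lower bound that needs neither the noise level nor a bootstrap.

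Some gaps remain. The worst case is exactly $2K$ for $\widehat K_{\rm pen}$. We locate it only within one for $\widehat K_{\rm full}$ and, for $K\ge3$, within three for $\widehat K_{\rm sym}$. We do not know whether the constant 3 in Theorem 4 can be lowered to 2. The widely separated scales in our examples keep the proofs short but require very large $n$, and we make no finite-sample claim. Other noise laws and greedy algorithms are not covered.

## References

Chen, H.; Jia, Y.; Wang, G.; and Zou, C. 2024. Uncertainty quantification for data-driven change-point learning via cross-validation. *Proc. AAAI* 38. arXiv:2312.11319.

Chetverikov, D.; Liao, Z.; and Chernozhukov, V. 2021. On cross-validated Lasso in high dimensions. *Ann. Statist.* 49.

Frick, K.; Munk, A.; and Sieling, H. 2014. Multiscale change point inference. *J. R. Stat. Soc. B* 76.

Gao, C.; Han, F.; and Zhang, C.-H. 2020. On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.

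Hore, R.; and Ramdas, A. 2026. Distribution-free inference on the number of changepoints. arXiv:2609.08234.

Kabluchko, Z. 2007. Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.

Killick, R.; Fearnhead, P.; and Eckley, I. A. 2012. Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.* 107.

Kim, J.; and Pollard, D. 1990. Cube root asymptotics. *Ann. Statist.* 18.

Lei, J. 2020. Cross-validation with confidence. *J. Amer. Statist. Assoc.* 115.

Pein, F.; and Shah, R. D. 2025. Cross-validation for change-point regression: pitfalls and solutions. *Bernoulli* 31.

Shao, J. 1993. Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88.

Siegmund, D.; and Venkatraman, E. S. 1995. Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* 23.

Verzelen, N.; Fromont, M.; Lerasle, M.; and Reynaud-Bouret, P. 2023. Optimal change-point detection and localization. *Ann. Statist.* 51.

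Yao, Y.-C. 1988. Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* 6.

Zou, C.; Wang, G.; and Li, R. 2020. Consistent selection of the number of change-points via sample-splitting. *Ann. Statist.* 48.

## Appendix A: General results

Until Appendix H, $K$ and an integer $S$ are fixed and $n$ is large. Positive constants $C,c$, and those in $O(\cdot)$, depend only on $K$, $S$ and the constants in the hypotheses. "With high probability" means with probability tending to one uniformly over $\Theta_K$. Define the gain in fit
$$
G(f)=\|Y-\mu\|^2-\|Y-f\|^2=2\langle\varepsilon,f-\mu\rangle-\|f-\mu\|^2,
$$
and put $G_s=G(\widehat\mu_s)=\max_{\Theta_s}G$. Then $G_s$ is nondecreasing and $G_K\ge0$.

Theorem 1 rests on two results about the least squares path. The first says that, beyond size $2K$, two more change-points gain what one spike gains.

**Proposition 1.** *With high probability, $|G_s-G_{s-2}-2L|\le C\omega$ for all $\max(2K+1,2)\le s\le S$.*

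A true feature could gain the same amount and lower the error. The second result shows that such a coincidence is unlikely, whatever the signal.

**Proposition 2.** *Fix $s,s'\le S$ and $A,\eta>0$. With high probability, the conditions*
$$
\max(R_s,R_{s'})\le AL,\qquad |G_s-G_{s'}-(s-s')L|\le L^{1/3}\tag{1}
$$
*imply $|R_s-R_{s'}-(s-s')L|\le\eta L$.*

## Appendix B: Auxiliary lemmas

For an interval $I$ put $\varepsilon(I)=\sum_{i\in I}\varepsilon_i$ and $z_I=\varepsilon(I)/\sqrt{|I|}$, with $z_\emptyset=0$. Let $\Xi(I)$ be the maximum of $z_{I_1}^2+z_{I_2}^2$ over splits of $I$ into two intervals, one possibly empty. For $0\le t\le n$ let
$$
M(t)=\max_{u\le t}z_{(u,t]}^2+\max_{u\ge t}z_{(t,u]}^2 .
$$

**Lemma 1.** *(i) For $0<\theta<1/2$, $\mathbb Ee^{\theta\Xi(I)}\le C_\theta\log(e|I|)$.*

*(ii) For $0\le x\le3L$, $\mathbb P\{M(t)>x\}\le CL^6e^{-x/2}$.*

*(iii) Let $g$ be a deterministic vector, constant on intervals $B_0,\dots,B_k$ that partition $(0,n]$, and put $W(g)=2\sum_i\Xi(B_i)$. For any $T$, let $v$ be the restriction of $g-P_Tg$ to any union of segments of $T$. Then $|\langle\varepsilon,v\rangle|\le\sqrt{W(g)}\,\|v\|$. For bounded $k$, $W(g)\le C\omega$ with probability $1-O(1/L)$.*

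*Proof.* Let $X=\max_{1\le u\le\Lambda}\mathbb B(u)^2/u$ for a Brownian motion $\mathbb B$. For $x>1$, cover $[1,\Lambda]$ by at most $1+x\log\Lambda$ blocks with endpoint ratio $x/(x-1)$. The maximal inequality on each block gives
$$
\mathbb P(X>x)\le2(1+x\log\Lambda)e^{-(x-1)/2}.
$$
Hence $\mathbb Ee^{\theta X}\le C(1+\log\Lambda)(1-2\theta)^{-2}$.

For (i), $z_{I_1}^2+z_{I_2}^2$ equals $z_I^2$ plus a squared CUSUM statistic. The CUSUM process is independent of $z_I$ and has the law of $\mathbb B(u)/\sqrt u$ at $u=|I_1|/|I_2|$. By scaling we may take $\Lambda=|I|^2$.

For (ii), the two terms of $M(t)$ are independent. Apply Markov's inequality with $\Lambda=n$ and $\theta=1/2-1/L$.

For (iii), $v$ is constant on $I\cap B_i$ for each segment $I$, and vanishes if $I\subset B_i$. Each $B_i$ has at most two other nonempty intersections. Each contains an end of $B_i$, so has $z^2\le\Xi(B_i)$. Cauchy–Schwarz gives the inequality, and (i) with $\theta=1/4$ gives the last claim. ∎

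Write $v_T=\mu-P_T\mu$, $a(T)=\|v_T\|^2$, $N(T)=\|P_T\varepsilon\|^2$ and $W=W(\mu)$. Then $N(T)$ is the sum of $z_I^2$ over the segments of $T$, and
$$
\begin{gathered}
G(P_TY)=N(T)+G(P_T\mu),\qquad G(P_T\mu)=-a(T)-2\langle\varepsilon,v_T\rangle,\\
\|P_TY-\mu\|^2=N(T)+a(T).
\end{gathered}\tag{2}
$$
By Lemma 1(iii), for $0<\eta\le1$,
$$
G(P_TY)\le N(T)-(1-\eta)a(T)+W/\eta.\tag{3}
$$
In particular $R_s\ge G_s-W$.

**Cells and clusters.** Call $0$, $n$ and the change-points of $\mu$ *anchors*. Let $d(t)$ be the distance from $t$ to the nearest anchor. The *grid* consists of the anchors and all points of $[0,n]$ at distance $\lfloor(1+L^{-3})^i\rfloor$, $i\ge0$, from some anchor. Partition $[0,n]$ into *cells*: each grid point is a cell, and so is each maximal run of non-grid points. There are at most $CL^4$ cells. The size $w(t)$ of the cell containing $t$ satisfies
$$
w(t)=1\quad\text{or}\quad w(t)\le d(t)/L^3.\tag{4}
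$$
A *cluster* of $T$ is a nonempty intersection of $T$ with a cell.

Let $\mathcal E$ be the event that:

- (E1) $M(t)\le2\log w(t)+22\omega$ for all $t$;
- (E2) every interval $J$ contains an index $i$ with $\varepsilon_i^2\ge2\log|J|-5\omega$;
- (E3) $W\le C\omega$.

This event holds with high probability. By Lemma 1(ii), (E1) fails with probability at most $CL^{-5}\sum_t1/w(t)\le C/L$. When the threshold in (E2) is positive, each index exceeds it with probability at least $cL^2/|J|$. So (E2) fails with probability at most $n^2e^{-cL^2}$. Lemma 1(iii) gives (E3).

On $\mathcal E$ every $z_I^2$ is at most $3L$. Expanding $G$ therefore gives
$$
|G(f+g)-G(f)|\le1\quad\text{if}\quad\|f-\mu\|^2\le CL,\ \ g\in\Theta_C,\ \ \|g\|\le C/L.\tag{5}
$$

**Lemma 2.** *The following hold on $\mathcal E$.*

*(i) $N(T)\le(|T|+2)(L+11\omega)$ for every $T$.*

*(ii) Let $|T|\le S$. Let $T^\circ$ consist of the first point $u$ of each cluster, and let $m_u$ be the size of that cluster. A segment with endpoints in different cells has $z_I^2\le22\omega$, and*
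$$
N(T)\le2\sum_{u\in T^\circ}\lfloor m_u/2\rfloor\log w(u)+C\omega .
$$

*(iii) For every $T$, the jump $\delta$ of $P_T\mu$ at $t\in T$ satisfies $d(t)\delta^2\le4a(T)$. If $|T|\le S$ and $a(T)\le CL$, then $\|P_T\mu-P_{T^\circ}\mu\|=O(1/L)$.*

*Proof.* Two segments meeting at $t$ contribute at most $M(t)$ to $N(T)$. Pairing consecutive segments proves (i).

If $u<u'$ lie in different cells, then $[u,u']$ contains a grid point $t$, and $z_{(u,u']}^2\le M(t)\le22\omega$. The $m-1$ segments inside a cluster of size $m$ each end or start at one of its $\lfloor m/2\rfloor$ even-numbered points. This proves (ii).

For (iii), suppose $d(t)>0$ and let $\beta$ be the level of $\mu$ around $t$. Consider a segment adjacent to $t$, on which $P_T\mu=\bar\beta$. Either $\mu$ is constant on it, or it contains at least $d(t)$ indices of level $\beta$. In both cases $d(t)(\bar\beta-\beta)^2\le a(T)$, which gives the first claim.

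Now move each jump of $P_T\mu$ to the first point of its cluster. By (4), this changes the vector by $O(1/L)$ in norm. The result lies in the range of $P_{T^\circ}$, and $P_{T^\circ}\mu=P_{T^\circ}P_T\mu$ is the point of that range closest to $P_T\mu$. ∎

By (2), (3) and Lemma 2(i), on $\mathcal E$,
$$
s\le S\ \text{ and }\ G_s\ge-CL\quad\Longrightarrow\quad R_s=O(L).\tag{6}
$$

The next lemma attaches spikes to small jumps. Call a weight $w\in[1,n]$ *admissible* for a jump size $\delta$ if $w=1$ or $w\delta^2\le L^{C_1}$, where $C_1=8K+5$.

**Lemma 3.** *On $\mathcal E$, let $f=\beta+\sum_i\delta_i\mathbf 1_{(t_i,n]}$ satisfy $\|f-\mu\|^2\le CL$. The $t_i$ need not be distinct and the $\delta_i$ may be zero. Let $w_i$ be admissible for $\delta_i$, and let the integers $m_i\ge1$ satisfy $\sum_im_i\le s\le S$. Then*
$$
G_s\ge G(f)+2\sum_i\lfloor m_i/2\rfloor\log w_i-O(\omega).
$$

*Proof.* If $m_i\ge3$, lower it by two and add a term with $\delta=0$, $m=2$ and the same weight. So we may assume all $m_i\le2$.

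For a term with $m_i=2$ put $\ell_i=\lfloor w_iL^{-C_1-2}\rfloor$. If $\ell_i<L^4$, then $\log w_i=O(\omega)$ and we leave the term alone. Otherwise take an interval of length $\ell_i$ adjacent to $t_i$ and cut it into $\lfloor L^3\rfloor$ nearly equal parts. By (E2), each part contains an index $p$ with $\varepsilon_p^2\ge2\log w_i-O(\omega)$. At most $CL^2$ indices have $|f_p-\mu_p|>L^{-1/2}$. We can therefore choose distinct such indices $p_i$, one for each of these terms, with $|f_{p_i}-\mu_{p_i}|\le L^{-1/2}$.

Move each of these $t_i$ to $p_i$, obtaining $\tilde f$. Then $\|\tilde f-f\|\le S/L$, so $G(\tilde f)\ge G(f)-1$ by (5). Next reset $\tilde f_{p_i}$ to $Y_{p_i}$. This needs at most one further jump, at $p_i-1$, and raises $G$ by $(Y_{p_i}-\tilde f_{p_i})^2\ge\varepsilon_{p_i}^2-C$. The resulting vector lies in $\Theta_s$. ∎

## Appendix C: Proof of Proposition 1

Work on $\mathcal E$. Since $s-2\ge K$, (6) applies to $s$ and $s-2$. Apply Lemma 3 to $\widehat\mu_{s-2}$, with $m=w=1$ for each jump and one extra term $(\delta,m,w)=(0,2,n)$. This gives $G_s\ge G_{s-2}+2L-C\omega$.

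For the reverse inequality let $Q=T_s^\circ$. By (2), (5) and Lemma 2, $a(Q)\le CL$ and
$$
G_s\le G(P_Q\mu)+2\sum_{u\in Q}\lfloor m_u/2\rfloor\log w(u)+C\omega.\tag{7}
$$
By (4) and Lemma 2(iii), $w(u)$ is admissible for the jump of $P_Q\mu$ at $u$.

If some $m_u\ge3$, apply Lemma 3 to $P_Q\mu$ with that $m_u$ lowered by two. Comparison with (7) gives $G_{s-2}\ge G_s-2L-C\omega$. If all $m_u=1$, then $G_s\le W+C\omega$ while $G_{s-2}\ge0$, so the same inequality holds.

In the remaining case $\max_um_u=2$, and hence $|Q|\ge K+1$.

**Claim.** *There are $u^*\in Q$ and a vector $f$ with $\|f-\mu\|^2\le CL$ and $G(f)\ge G(P_Q\mu)-C\omega$, which can be written as in Lemma 3 with one term of admissible weight $w(u)$ for each $u\in Q\setminus\{u^*\}$.*

Given the claim, apply Lemma 3 to $f$ with the multiplicities $m_u$. If $m_{u^*}=1$, first lower one other multiplicity from 2 to 1. In either case the multiplicities sum to $s-2$, and exactly one term $2\log w(u)\le2L$ of (7) is lost. This proves the proposition.

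*Proof of the claim.* For a segment $I$ of $Q$, let $k_I$ be the number of change-points of $\mu$ belonging to $I$. Then $\sum_I(1-k_I)\ge|Q|+1-K\ge2$. If every two successive segments with $k_I=0$ were separated by one with $k_I\ge2$, this sum would be at most one. So there are consecutive segments $I_0,\dots,I_{j+1}$, with $j\ge0$, whose counts are $0,1,\dots,1,0$.

Write $I_k=(u_{k-1},u_k]$. For $1\le k\le j$, let $\tau_k\in I_k$ be the change-point and $\Delta_k$ its jump. Put $\ell_k=\tau_k-u_{k-1}\ge1$ and $\ell_k'=u_k-\tau_k\ge0$. By (4), $w(u_{k-1})\le\ell_k$. Let $i$ be the first $k\le j$ with $\ell_k\Delta_k^2>L^4$, and let $i=j+1$ if there is none.

Let $\tilde f$ equal $\mu$ on $I_0\cup\dots\cup I_{i-1}$ and $P_Q\mu$ elsewhere. Then $\|\tilde f-\mu\|^2\le a(Q)$. Since $G$ is a sum over coordinates, Lemma 1(iii) gives $G(\tilde f)\ge G(P_Q\mu)-W$.

Obtain $f$ from $\tilde f$ by extending its value at $u_{i-1}$ over $I_i$, and put $g=f-\tilde f$. If $i=j+1$ then $f$ should equal $\mu$ on $I_i$, and if $i\le j$ it should equal the level of $\mu$ just left of $\tau_i$. This is automatic unless $\tau_{i-1}=u_{i-1}$, in which case we use these values on $I_i$ and count the jump at $u_{i-1}$ as the jump at $\tau_{i-1}$.

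If $i=j+1$, then $g=0$. Otherwise the contribution of $I_i$ to $a(Q)$ is
$$
a_i=\Delta_i^2\frac{\ell_i\ell_i'}{\ell_i+\ell_i'}\le CL .
$$
Since $\ell_i\Delta_i^2>L^4$, this forces $\ell_i'/\ell_i\le CL^{-3}$. Hence
$$
\|g\|^2=\Delta_i^2\frac{\ell_i'^2}{\ell_i+\ell_i'}=a_i\frac{\ell_i'}{\ell_i}\le CL^{-2}.
$$
By (5), $G(f)\ge G(P_Q\mu)-C\omega$.

The jumps of $f$ lie at $\tau_1,\dots,\tau_{i-1}$ and in $Q\setminus\{u_0,\dots,u_{i-1}\}$. Give $\tau_k$ the weight $w(u_{k-1})$. It is admissible because $w(u_{k-1})\Delta_k^2\le\ell_k\Delta_k^2\le L^4$. The remaining jumps are those of $P_Q\mu$, except that the one at $u_i$ changes by $\|g\|_\infty$ when $i\le j$. If $w(u_i)>1$, then $w(u_i)\le\ell_i'$ by (4), so $w(u_i)\|g\|_\infty^2\le\|g\|^2$. That weight therefore stays admissible. Take $u^*=u_{i-1}$. ∎

## Appendix D: Proof of Proposition 2

Write $v_s=v_{T_s}$. By (2), $R_s=G_s+2\|v_s\|^2+2\langle\varepsilon,v_s\rangle$. Suppose that $\mathcal E$ and (1) hold and the conclusion fails. Then $\big|\|v_s\|^2-\|v_{s'}\|^2\big|\ge\eta L/3$, so
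$$
\|v_s-v_{s'}\|\ge3\xi\sqrt L,\qquad \xi=\eta/(18\sqrt A).\tag{8}
$$
This is impossible if $K=0$, so assume $K\ge1$.

**Step 1: reduction to boundedly many directions.** We construct a deterministic set $Q$, with $|Q|\le C$, such that
$$
\|v_T-P_Qv_T\|\le\xi\sqrt L\quad\text{whenever }a(T)\le AL.\tag{9}
$$
The change-points of $\mu$ cut the segments of $T$ on which $\mu$ is not constant into at most $2K$ *pieces*. Each piece has a change-point of $\mu$ as an endpoint. The vector $v_T$ is constant on each piece and zero elsewhere.

Put $\gamma=\xi^2/(2K)$. Consider a piece $J$ on which $v_T=\nu$, with $|J|\nu^2>\gamma L$. Since $v_T$ sums to zero on each segment, another piece $J'$ of the same segment has a value $\nu'$ of opposite sign with $|J'||\nu'|\ge|J||\nu|/K$. Therefore
$$
|\nu'|=\frac{|J'|\nu'^2}{|J'||\nu'|}\le\frac{AKL}{|J||\nu|}\le\frac{AK}{\gamma}|\nu| .
$$
Now $D=|\nu|+|\nu'|$ is the distance between two levels of $\mu$, and
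$$
\gamma L/D^2\le|J|\le A(1+AK/\gamma)^2L/D^2.
$$
So $|J|$ lies in one of at most $(K+1)^2$ deterministic ranges, each with a bounded ratio of endpoints.

Cover each range by a geometric progression of ratio $1+\gamma/A$ starting at its lower end. Let $Q$ contain every change-point $\tau$ of $\mu$, and every point $\tau\pm\lceil x\rceil$ in $(0,n)$ with $x$ in one of these progressions. Each piece $J$ as above then contains an interval with endpoints in $Q\cup\{0,n\}$ that omits at most a fraction $\gamma/A$ of $J$. Keep $v_T$ on these intervals and set it to zero elsewhere. The squared error is at most $\gamma L$ per piece, which proves (9).

By (8) and (9), $\|P_Q(v_s-v_{s'})\|\ge\xi\sqrt L$. So the unit-norm indicator $\phi$ of some segment of $Q$ has $|\langle v_s-v_{s'},\phi\rangle|\ge2c\sqrt L$. By Lemma 1(iii) applied to $\phi$, with high probability
$$
\sup_T|\langle P_T\varepsilon,\phi\rangle-\langle\varepsilon,\phi\rangle|\le C\sqrt\omega.\tag{10}
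$$
Since $h_s=P_{T_s}\varepsilon-v_s$, we obtain
$$
|\langle h_s-h_{s'},\phi\rangle|\ge c\sqrt L.\tag{11}
$$

**Step 2: one direction.** It remains to show that, for a fixed unit vector $\phi$, (1) and (11) hold together with vanishing probability. We use a quantitative form of the convexity argument for uniqueness of Gaussian maximizers (Kim and Pollard 1990).

Condition on the part of $\varepsilon$ orthogonal to $\phi$, and let $z=\langle\varepsilon,\phi\rangle$. For each $f$, $G(f)$ is affine in $z$ with slope $2\langle f-\mu,\phi\rangle$. Hence
$$
F(z)=\max(G_s-sL,\ G_{s'}-s'L)
$$
is convex. Suppose (1) and (11) hold at $z$. Then two affine minorants of $F$ come within $L^{1/3}$ of it at $z$. Their slopes $b_-<b_+$ lie in $[-2\sqrt{AL},2\sqrt{AL}]$ and differ by at least $2c\sqrt L$. With $x=2L^{-1/6}/c$, the right derivative of $F$ satisfies
$$
F'(z+x)\ge b_+-c\sqrt L/2,\qquad F'(z-x)\le b_-+c\sqrt L/2 .
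$$
Let $\tilde F$ be $F'$ truncated to $[-2\sqrt{AL},2\sqrt{AL}]$. Then $\tilde F(z+x)-\tilde F(z-x)\ge c\sqrt L$. As $\tilde F$ is monotone, this difference is nonnegative and its integral over $z\in\mathbb R$ is at most $8x\sqrt{AL}$. The set of such $z$ thus has Lebesgue measure, and hence Gaussian measure, $O(L^{-1/6})$. ∎

## Appendix E: Proof of Theorem 1

We have
$$
{\rm CV}(s)-\|\varepsilon'\|^2=R_s-2\langle\varepsilon',h_s\rangle.\tag{12}
$$
Given $Y$, the inner product is $N(0,R_s)$. So with probability at least $1-2/n$,
$$
|\langle\varepsilon',h_s\rangle|\le2\sqrt{LR_s}\quad\text{for all }s.\tag{13}
$$
We show that every candidate $s>2K$ is beaten by a smaller one.

**Large sizes.** Let $s_0$ be either $K$ or a size on the penalized path for $\lambda=5L/4$. In both cases $G_{s_0}\ge(5L/4)(s_0-K)$. By (3) and Lemma 2(i),
$$
s_0\le C_0,\qquad R_{s_0}\le C_0L,\tag{14}
$$
where $C_0$ depends only on $K$.

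Apply Lemma 3 to $f=\mu$ with an extra term $(\delta,m,w)=(0,S-K,n)$. This gives $R_s\ge G_S-W\ge(S-K-2)L$ for all $s>S$. By (13), the quantity (12) lies between $R_s/2-8L$ and $3R_s/2+8L$. Choose $S>C_0$ large enough, depending only on $K$. Then ${\rm CV}(s)>{\rm CV}(s_0)$ for all $s>S$.

**Sizes $\max(2K+1,2)\le s\le S$.** By Proposition 1 and (6), condition (1) holds with $s'=s-2$ and a suitable constant $A$.

The penalized path needs a comparison on that path. Suppose $s$ lies on it with penalty $\lambda$. Comparing $s$ with $s\pm2$, and using Proposition 1 with $S+2$ in place of $S$, gives $\lambda=L+O(\omega)$. Let $s'$ lie on the path for $\lambda'=L+L^{1/4}$. Then $\lambda'>\lambda$, and the bound just proved shows $s'\ne s$. Optimality of the two fits gives
$$
\lambda(s-s')\le G_s-G_{s'}\le\lambda'(s-s').
$$
So $s'<s$. Since $G_{s'}\ge-\lambda'K$, (6) shows that (1) holds again.

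Apply Proposition 2 to all pairs of sizes up to $S$. In both cases $R_s-R_{s'}\ge L/2$ with high probability. The inner products in (12) are $O_p(\sqrt L)$, so ${\rm CV}(s)>{\rm CV}(s')$ with high probability.

**The case $K=0$, $s=1$.** Here $R_1-R_0=\|h_1-h_0\|^2=:X$ is the largest squared CUSUM statistic. For each fixed $k$, the CUSUM statistics at $\lfloor n^{i/k}\rfloor$, $0<i<k$, are asymptotically independent standard normals. Hence $X\to\infty$ in probability. Given $Y$, ${\rm CV}(1)-{\rm CV}(0)$ is $N(X,4X)$, so it is positive with high probability. Size 0 lies on both paths.

This proves the theorem for $\widehat K_{\rm full}$ and $\widehat K_{\rm pen}$. On the full path the comparison sizes $K$, $s-2$ and $0$ are deterministic. Adding the inequalities for the two halves therefore covers $\widehat K_{\rm sym}$.

In the setting of Remark 1, (12) acquires a constant and a term $o(\sqrt{LR_s})$. Neither affects the first two cases. ∎

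## Appendix F: Proof of Theorem 2

Write both signals as $\mu=\sum_k\sqrt{\gamma_k}\,\psi_k$, where $k=0$ occurs only in (B). Let $q$ be the number of indices $k\ge1$. Put
$$
\zeta_k=\langle\varepsilon,\psi_k\rangle,\qquad E_k=\gamma_k+2\sqrt{\gamma_k}\,\zeta_k .
$$
Distinct $\psi_k$ have inner product $O(L^{-4})$.

Define zones $Z_k=(x_kL^{-3},x_kL^3)$ for $k\ge1$, and $Z_0=[y-L^6,y+L^6]$. By (4), no cell meets two zones. Say that $T$ *hits* $k\ge1$ if it has a point in $Z_k$, and hits $0$ if it has at least two points in $Z_0$. Then
$$
\|P_T\psi_k\|^2\le CL^{-3}\quad\text{if $T$ does not hit }k.\tag{15}
$$
Indeed, for $k\ge1$ the segments left of $Z_k$ carry at most $L^{-3}$ of $\|\psi_k\|^2$, and the segment spanning $Z_k$ has length at least $x_kL^3/2$. For $k=0$, at most two segments meet the support, and each has length at least $L^6/2$.

For a set $H$ of indices, let $\mu_H=\sum_{k\in H}\sqrt{\gamma_k}\,\psi_k$, $u=\mathbf 1(0\in H)$ and $j=|H\setminus\{0\}|$. When $j+2u\le s$, define
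$$
\kappa_s(H)=\min\{s-2u-j,\ \lfloor(s-2u)/2\rfloor\},\qquad \Phi_s(H)=2L\kappa_s(H)-\sum_{k\notin H}E_k .
$$

**Lemma 4.** *With probability tending to one, the following holds for all $s\le S$. Let $H$ be the set hit by $T_s$, and let $v'=\mu_H-P_{T_s}\mu_H$. Up to errors $O(\omega)$,*
$$
G_s=\Phi_s(H)=\max_{H'}\Phi_s(H'),\qquad N(T_s)=2L\kappa_s(H),\qquad\|v'\|^2=0,
$$
$$
R_s=2L\kappa_s(H)+\sum_{k\notin H}\gamma_k .
$$

*Proof.* Let $T=T_s$. We have $v_T=\mu_{H^c}+v'-P_T\mu_{H^c}$, and the last term has norm $O(1/L)$ by (15). Hence
$$
a(T)=\sum_{k\notin H}\gamma_k+\|v'\|^2+O(1).
$$
By (2) and Lemma 1(iii), applied to each of the boundedly many vectors $\mu_H$,
$$
G_s\le N(T)-\sum_{k\notin H}E_k-\|v'\|^2/2+C\omega.\tag{16}
$$

In (B), clusters meeting $Z_0$ have $w\le L^3$ and contain at least $2u$ points in total. Call the other clusters *far*; in (A) all clusters are far. There are at least $j$ far clusters, with at most $s-2u$ points. So $\sum_{\rm far}\lfloor m/2\rfloor\le\kappa_s(H)$, and Lemma 2(ii) gives $N(T)\le2L\kappa_s(H)+C\omega$.

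Conversely, take any $H'$ with $j'+2u'\le s$ and apply Lemma 3 to $\mu_{H'}$. Give the jumps of $\psi_0$ multiplicity and weight one. The weight $n$ is admissible for each jump at an $x_k$. Give multiplicity two to as many of these as $s$ permits, and assign any remainder to a term with $\delta=0$ and $w=n$. Since $G(\mu_{H'})=-\sum_{k\notin H'}E_k+O(1)$, we get $G_s\ge\Phi_s(H')-C\omega$. Comparison with (16) gives the first three claims, and (2) gives the last. ∎

By Theorem 1, only sizes $s\le2K$ need to be compared. Take $S>\max(C_0,2K)$.

**Part (ii).** Here $q=K-2$, $b\in[3/2,2)$, $bq=2q-1/2$ and $E_k=\gamma_k+o_p(L)$. Given $u$, put $t=s-2u$. The unique best $j$ is $\min(q,\lceil t/2\rceil)$, and then $\kappa_s=\lfloor t/2\rfloor$. Up to a constant, the limit of $\Phi_s/L$ is then $3u+V(s-2u)$, where
$$
V(t)=2\lfloor t/2\rfloor+b\min(q,\lceil t/2\rceil).
$$
Now $V(s)-V(s-2)$ equals $2+b>3$ for $2\le s\le2q$, and equals $2$ for $s>2q$. So $u=1$ exactly when $s>2q$. By Lemma 4, in probability,
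$$
\frac{R_s}L\to
\begin{cases}
2\lfloor s/2\rfloor+b(q-\lceil s/2\rceil)+3,& s\le2q,\\
2\lfloor s/2\rfloor-2,& s>2q .
\end{cases}\tag{17}
$$
The first line is at least $2q+1/2$ for odd $s$ and at least $2q+5/2$ for even $s$. So the unique minimizer is $s=2q+1=2K-3$, with value $2q-2$. By (12), this proves the claims for $\widehat K_{\rm full}$ and $\widehat K_{\rm sym}$.

The limit of $(G_s-G_{s-1})/L$ is 2 for even $s$. For odd $s$ it is $b$, $1$ or $0$, according as $s$ is below, equal to or above $2q+1$. A size on the penalized path must satisfy $G_s-G_{s-1}\ge G_{s+1}-G_s$, so no odd $s\le2K$ lies on it. By these increments and (14), the penalty $5L/4$ selects $2q+2=2K-2$. This is the unique even minimizer of (17), which proves the claim for $\widehat K_{\rm pen}$.

**Part (i).** Restrict to the event that $\zeta_k\in[-2,-1]$ for all $k$, whose probability has a positive limit. On it,
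$$
2L-6\sqrt L\le E_k\le2L-2\sqrt L.
$$
If $j<\min(K,\lceil s/2\rceil)$, adding an index to $H$ raises $\Phi_s$ by at least $L$. If $j>\lceil s/2\rceil$, removing one raises it by at least $2\sqrt L$. By Lemma 4, $j=\min(K,\lceil s/2\rceil)$. Hence, for $s\le2K$,
$$
R_s=2KL+O(\omega)\ \ (s\text{ even}),\qquad R_s=2(K-1)L+O(\omega)\ \ (s\text{ odd}).
$$
Up to $O(\omega)$, the increment $G_s-G_{s-1}$ is $2L$ for even $s$, one of the $E_k$ for odd $s<2K$, and $0$ for odd $s>2K$. As before, no odd $s<2K$ lies on the penalized path, and the penalty $5L/4$ selects $2K$.

Let $s^*=2K$ on the penalized path. On the full path let $s^*=2K-1$; there the even sizes lose to $s^*$ with probability tending to one. It remains to show that $s^*$ beats all smaller $s$ of the same parity, with conditional probability bounded away from zero.

Such a $T_s$ misses some $k$, so $\langle\widehat\mu_s,\psi_k\rangle=o(1)$ by (15). The set $T_{s^*}$ hits every $k$. Lemma 4 and (10) with $\phi=\psi_k$ give $\langle\widehat\mu_{s^*},\psi_k\rangle=\sqrt{2L}+O(\sqrt\omega)$. Thus $g_s=h_{s^*}-h_s$ satisfies $L\le\|g_s\|^2\le CL$, and
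$$
2\langle g_s,h_{s^*}\rangle=\|g_s\|^2+R_{s^*}-R_s\ge L/2 .
$$
Given $Y$, write $\varepsilon'=Z\,h_{s^*}/\|h_{s^*}\|+\varepsilon^\perp$, where $Z$ is standard normal and independent of $\varepsilon^\perp$. For $Z\ge0$, (12) gives
$$
{\rm CV}(s)-{\rm CV}(s^*)\ge cZ\sqrt L+2\langle\varepsilon^\perp,g_s\rangle-C\omega .
$$
With probability at least $1/2$, all the inner products here are at least $-C\sqrt L$. All the differences are then positive once $Z$ exceeds a fixed constant. This has probability bounded away from zero. ∎

## Appendix G: Proof of Theorem 3

We use the Gumbel limit theorem for standardized Gaussian increments (Siegmund and Venkatraman 1995; Kabluchko 2007). It implies that, as $D\to\infty$,
$$
\max_{J\subset(0,D]}z_J^2=2\log D+\log\log D+O_p(1),\tag{18}
$$
where the maximum is over intervals.

**Step 1.** We show that, with probability tending to one,
$$
\|h_s\|_\infty\le CL^{1/4}\quad\text{for all }s\le2q+1.\tag{19}
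$$
For these $s$, Appendix F gives $\kappa_s=s-2u-j$. By Lemmas 2(ii) and 4,
$$
\kappa_s\le\sum_{\rm far}\lfloor m/2\rfloor\le\sum_{\rm far}(m-1)\le s-2u-j .
$$
Equality holds throughout. So there are exactly $j$ far clusters, one meeting each hit zone, and each has at most two points. Every segment has $z_I^2\le C\omega$, except those $J=(t,t']$ enclosed by a far cluster. Since $\|\mu\|_\infty\to0$ and $z_J^2\le3L$, it suffices to prove $|J|>\sqrt L$ for these.

Suppose the cluster meets $Z_k$. Put $x=x_k$, $\Delta=\sqrt{bL/x}$, $D=\lfloor\Delta^{-2}\rfloor$ and $B=(x/2,2x]$. On $B$, $\mu$ has levels $\beta_-$ and $\beta_+$ on the two sides of $x$, at distance $\Delta$. The fit $\widehat\mu_s$ has levels $c_-$ and $c_+$ on the two sides of $J$. We have
$$
h_s=P_{T_s}\varepsilon-v'-\mu_{H^c}+P_{T_s}\mu_{H^c},
$$
and $\mu_{H^c}$ has norm $o(1)$ on $B$. Lemmas 2(ii) and 4 therefore give $\sum_{i\in B\setminus J}h_{s,i}^2\le C\omega$.

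As $x$ is a grid point, $J$ lies on one side of it. Suppose $t>x$; the other case is analogous. The last bound gives first $|c_--\beta_-|\le C\sqrt{\omega/x}=o(\Delta)$, and then $t-x\le C\omega D$. By (4), $|J|\le(t-x)/L^3$. It then also gives $|c_+-\beta_+|\le C\sqrt{\omega/x}$.

Let $J'$ be any interval on one side of $x$, within distance $C\omega D$ of it, and let $I$ be the gap between $x$ and $J'$. Let $f_{J'}$ agree with $\widehat\mu_s$ outside $B$. On $B$, let it equal $c_-$ left of $J'$, the mean of $Y$ on $J'$, and $c_+$ right of $J'$. Then $f_{J'}\in\Theta_s$ and $f_J=\widehat\mu_s$. Let $f_0$ instead pass from $c_-$ to $c_+$ at $x$.

By (E1) at $x$, $|\varepsilon(J')|\le C\omega\sqrt D$, so $(c_\pm-\beta_\pm)\varepsilon(J')=o(1)$. Summing $G$ over coordinates gives, uniformly in $J'$,
$$
G(f_{J'})-G(f_0)=z_{J'}^2\pm\{2+o(1)\}\Delta\,\varepsilon(I)-\{1+o(1)\}\Delta^2|I|+o(1).
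$$
The terms involving $I$ are at most
$$
\sup_I\{3\Delta|\varepsilon(I)|-\Delta^2|I|/2\}=O_p(1),
$$
by the maximal inequality for the martingales $\exp\{\pm\Delta\varepsilon(I)/3-\Delta^2|I|/18\}$. For $J'\subset(x,x+D]$ they are at least $-O_p(1)$, by Kolmogorov's inequality.

Since $f_J$ is optimal and $\log D\sim L$, (18) yields $z_J^2\ge2\log D+\omega/2$ with probability tending to one. There are at most $C\omega D\sqrt L$ intervals $J'$ of length at most $\sqrt L$. Each reaches this level with probability at most $CD^{-1}L^{-3/4}$. Hence $|J|>\sqrt L$ with probability tending to one, proving (19).

**Step 2.** Let $s=2q+1$ and $r<s$. By (12) and (17), $\sum_i\delta_i={\rm CV}(r)-{\rm CV}(s)\ge2L$ with probability tending to one. Also
$$
\delta_i=h_{r,i}^2-h_{s,i}^2-2\varepsilon_i'(h_{r,i}-h_{s,i}).
$$
By (17) and (19), $\|\delta\|\le CL^{3/4}+O_p(\sqrt L)$. Thus $\mathcal D_r\ge\sum_i\delta_i/\|\delta\|\ge cL^{1/4}$.

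The bootstrap statistic is a maximum of at most $p_n$ standard normals, so
$$
0<c_{r,\alpha}\le\sqrt{2\log(p_n/\alpha)}=o(L^{1/4}).
$$
Every $r<2q+1$ is therefore rejected. At $r=2q+1=\widehat K_{\rm full}$ we have $\mathcal D_r\le0<c_{r,\alpha}$, so this size is accepted. ∎

## Appendix H: Proof of Theorem 4

Write $K=K_n$ and $L_K=\log(n/K)$. Then $L_K\to\infty$ and $L=o(KL_K)$. Fix $\eta\in(0,1/10]$ and put $\lambda=2(1+\eta)L_K$. It suffices to exclude all $s\ge s_1=\lceil(3+20\eta)K\rceil$. All bounds below are uniform over $\Theta_K$.

**Noise bounds.** Define $W$ from exactly $K+1$ intervals on which $\mu$ is constant. Lemma 1(i) and Jensen's inequality give $\mathbb EW\le CK\log\log(20n/K)$. So $W=o_p(KL_K)$.

Pair consecutive segments of $T$. This partitions $(0,n]$ into at most $|T|/2+1$ intervals $B$, with $N(T)\le\sum_B\Xi(B)$. Take $\theta=(1+\eta/2)/(2+2\eta)<1/2$. Sum over all partitions $\pi$ of $(0,n]$ into intervals, using independence and $\prod_{B\in\pi}e^{-|B|K/n}=e^{-K}$. This gives
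$$
\mathbb E\sum_\pi\prod_{B\in\pi}e^{\theta\{\Xi(B)-\lambda\}}\le e^K\sum_{j\ge1}\rho^j,
$$
where
$$
\rho=C_\theta(K/n)^{1+\eta/2}\sum_{\ell\ge1}\log(e\ell)e^{-\ell K/n}\to0 .
$$
By Markov's inequality, with probability at least $1-e^{-K}$, simultaneously for all $T$,
$$
N(T)\le\lambda(|T|/2+1)+2K/\theta=\lambda|T|/2+o(KL_K).\tag{20}
$$

**A good candidate.** Let $s_0$ be $K$, or a size on the penalized path for the penalty $\lambda$. In both cases $G_{s_0}\ge\lambda(s_0-K)$. By (3) and (20), $s_0\le\{2+o_p(1)\}K$, which is below $s_1$. Moreover,
$$
(1-\eta)R_{s_0}\le2N(T_{s_0})-G_{s_0}+W/\eta\le\lambda K+o_p(KL_K).
$$

**Large candidates.** The number of indices with $\varepsilon_i^2\ge2(1-\eta)L_K$ is binomial, with mean at least $cK(n/K)^\eta/\sqrt{L_K}$. It thus exceeds $s_1$ with probability tending to one. Replacing $\mu_i$ by $Y_i$ at $\lfloor(s_1-K)/2\rfloor$ of these indices gives a vector in $\Theta_{s_1}$. Hence, for all $s\ge s_1$,
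$$
R_s\ge G_{s_1}-W\ge\{2(1-\eta)(1+10\eta)-o_p(1)\}KL_K .
$$

Since $(1-\eta)^2(1+10\eta)>1+\eta$, this lower bound exceeds the upper bound on $R_{s_0}$ by a fixed factor greater than one. By (13) and $L=o(KL_K)$, the inner product in (12) is $o(R_s+KL_K)$ uniformly in $s$. So ${\rm CV}(s)>{\rm CV}(s_0)$ for all $s\ge s_1$, with probability tending to one. Taking $s_0=K$ in both halves covers $\widehat K_{\rm sym}$. ∎
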